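\documentclass[onecolumn]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\mH}{\mathcal{H}}
\newcommand{\mE}{\mathcal{E}}

\begin{document}

\title{Condensates of the diluted spherical $p$-spin model:\\ from the strongest coupling to simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When the spherical $p$-spin model keeps only $N^\delta$ randomly chosen interactions, with $\delta<p-1$, a few spins can absorb the whole norm and the cavity solution of the fully connected model no longer applies. The energy in this regime has been known only up to constant factors.

Here we compute it. For Gaussian couplings, every $p\ge3$, every $0<\delta<p-1$ and every fixed temperature, we prove a closed formula for the leading order of the free energy. Except at finitely many values of $\delta$ we also determine the condensate. It lies on a single interaction throughout this range if and only if $p\le5$. For $p\ge6$ and $\delta$ close to $p-1$ it lies on $r\ge3$ interactions among $p+1$ spins, and the participation ratio jumps whenever $r$ changes.

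These condensates contain short loops, and their energy exceeds that of every loop-free part of the graph by a factor that can be of order $\sqrt p$. For $\pm J$ couplings and irrational $\delta$ we obtain a different limit, given by a variational formula, and show that it has infinitely many jumps as a function of $\delta$.
\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

In a spherical model the single constraint $\sum_i\sigma_i^2=N$ is all that keeps the spins finite. On the complete hypergraph this is enough. The free energy of the $p$-spin model is then extensive and is given by the Crisanti--Sommers formula~\cite{CS,Tal}, which holds for independent, identically distributed couplings with $2p$ finite moments~\cite{SS}.

Dilution changes the picture. With fewer interactions each coupling must be stronger, and it may pay to put all the norm on a few spins. This condensation matters in the theory of multimode and random lasers, where selection rules dilute the interactions~\cite{AIL,NLG}. Gradenigo, Angelini, Leuzzi and Ricci-Tersenghi~\cite{GALR} rederived the Crisanti--Sommers solution with the cavity method, as a first step towards solving the model with $N^\delta$ interactions. Their equations neglect loops, see only two moments of the couplings, and assume that there is no condensation. They left open what happens between the sparse and the complete graph.

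Two kinds of answer have been given since. Niedda, Leuzzi and Gradenigo~\cite{NLG} compared the extensive energy with that of a configuration concentrated on one interaction, a scaling argument which predicts condensation for $\delta<p-1$. On the rigorous side, the ground state energy is essentially the injective norm of a sparse random tensor. In this range of densities Lucca and Pesenti~\cite{LP} bounded the norm of a centered tensor with independent entries by a constant times its largest entry, in expectation. Zhou and Zhu~\cite{ZZ} and Lin and Lu~\cite{LL} found the order of the norm at all densities. These results leave the constant undetermined, so they do not say what the condensate is. The natural guess is that it sits on the strongest coupling, since extremal couplings govern fully connected models with heavy tails~\cite{Kim}.

We determine the constant for Gaussian couplings, for all $p\ge3$ and $0<\delta<p-1$, and the condensate away from the transition points. The guess gives the right energy for $p=3,4,5$. It fails for every $p\ge6$ once $\delta>(8p-4)/9$, where several moderately strong interactions among $p+1$ spins beat the strongest one. This also limits how far a cavity description can be carried. On a loop-free factor graph the ground state energy is always that of the strongest coupling (Sec.~\ref{sec:stat}), so the excess is due entirely to loops.

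The closest precedent is the work of Ganguly and Nam~\cite{GN} on sparse Gaussian matrices, that is, $p=2$. There, cliques govern the upper large deviations of the top eigenvalue. As they do, and as Nikiforov did before~\cite{Nik}, we use the Cauchy--Schwarz inequality to pass to a Motzkin--Straus problem~\cite{MS}. For graphs, connectivity ensures that each further vertex costs a further edge. This fails for hypergraphs, and finding a substitute is the main difficulty here.

The paper is organized as follows. Sec.~\ref{sec:model} defines the model, states the results for Gaussian couplings and reduces them to an extremal problem on finite clusters. Sec.~\ref{sec:cluster} solves that problem, and Sec.~\ref{sec:pm} treats $\pm J$ couplings. The longer estimates are in the Appendices.

\section{The diluted model and its condensates}
\label{sec:model}

\subsection{Spherical models on random hypergraphs}

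Fix $p\ge3$ and $0<\delta<p-1$. Each $p$-subset $a$ of $\{1,\dots,N\}$ belongs to the hypergraph $G$ independently with probability $N^\delta/\binom Np$. The mean number of interactions is thus $N^\delta$, and $\delta=1$ is the case of finite mean degree. For any vector $x$ we write $x_a=\prod_{i\in a}x_i$. The Hamiltonian and the partition function are
\be
\mH(\sigma)=-\sum_{a\in G}J_a\sigma_a,\qquad J_a=\sqrt{\frac{N^{1-\delta}}{2}}\;g_a,\qquad Z=\int e^{-\beta\mH}\,d\mu ,
\ee
where $\mu$ is the uniform probability on the sphere $\sum_i\sigma_i^2=N$. The $g_a$ are independent standard Gaussians, except in Sec.~\ref{sec:pm}. As in Ref.~\cite{GALR}, the mean of $\sum_aJ_a^2$ is $N/2$. We set
\be
\alpha=p-\delta>1,\qquad \gamma=\alpha-1>0,
\ee
so that an interaction is present with probability of order $N^{-\alpha}$. ``W.h.p.'' means with probability tending to one as $N\to\infty$. Constants $C$ do not depend on $N$.

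\subsection{The free energy and the condensate}

For $r\ge2$, a \emph{simplex of order $r$} consists of $r$ distinct $p$-subsets of a set of $p+1$ vertices. A simplex of order $1$ is a single interaction. Put $f(1)=1$ and $f(r)=r(1-1/r)^{r-1}$, so that $f(2)=1$, $f(3)=4/3$ and $f(4)=27/16$. Define
\be
\Gamma_1=\delta,\qquad \Gamma_r=(p+1-r\alpha)f(r)\quad(3\le r\le p),\qquad \Gamma=\max\{\Gamma_1,\Gamma_3,\dots,\Gamma_p\},
\label{eq:Gamma}
\ee
and the energy scale
\be
A_N=p^{-p/2}\,N^{(p+1-\delta)/2}\sqrt{\log N}\ \gg N .
\ee

\begin{theorem}
\label{th:free}
Let $p\ge3$, $0<\delta<p-1$ and $\beta>0$ be fixed, and let the couplings be Gaussian. Then, in probability,
\be
\lim_{N\to\infty}\frac{\log Z}{\beta A_N}=\lim_{N\to\infty}\frac{-\min\mH}{A_N}=\sqrt\Gamma .
\ee
\end{theorem}

Let $q^{(r)}$ be the sequence with $p+1-r$ entries equal to $1$, then $r$ entries equal to $1-1/r$, and then zeros.

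\begin{theorem}
\label{th:shape}
In the same setting, suppose that a single index $r$ attains the maximum in Eq.~\eqref{eq:Gamma}. For each $p$ this excludes finitely many $\delta$. Draw $\sigma$ from the Gibbs measure. Then the decreasing rearrangement of $(p\sigma_i^2/N)_i$ converges to $q^{(r)}$ in $\ell^1$, in probability, and w.h.p.\ the condensed spins are the vertices of a simplex of order $r$ in $G$. In particular the participation ratio satisfies
\be
Y_2=\frac1{N^2}\sum_i\sigma_i^4\ \longrightarrow\ \frac{p-1+1/r}{p^2}.
\ee
\end{theorem}

Since $\max_a|g_a|\sim\sqrt{2\delta\log N}$, the value $\Gamma_1$ is that of the strongest coupling. Each $\Gamma_r$ is linear in $\delta$, with a slope that increases with $r$, and this gives the following picture.
\begin{itemize}
\item For $p\le5$ one checks at $\alpha=1$ that $(p+1-r)f(r)\le p-1$. Hence $r=1$ for all $\delta<p-1$.
\item For $p\ge6$ we have $\Gamma_3>\Gamma_1$ on the nonempty interval $(8p-4)/9<\delta<p-1$. For $p=6$ there is exactly one transition, at $\delta=44/9$, where $Y_2$ drops from $1/6$ to $4/27$.
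\item For fixed $\alpha$ and large $p$, the relation $f(r)\sim r/e$ gives $r\sim p/(2\alpha)$ and $\Gamma\sim p^2/(4e\alpha)$. The strongest coupling then underestimates the energy by a factor asymptotic to $\sqrt{p/(4e\alpha)}$.
\end{itemize}

\subsection{Reduction to finite clusters}
\label{sec:reduction}

Write $\sigma=\sqrt{N/p}\;y$, so that $|y|^2=p$ and
\be
-\mH=A_N\,\mE(y),\qquad \mE(y)=\sum_{a\in G}\xi_a\omega_ay_a,\qquad \omega_a=\frac{|g_a|}{\sqrt{2\log N}},\qquad \xi_a=\operatorname{sign}g_a .
\ee
A \emph{cluster} $(F,w)$ is a finite set $F$ of $p$-subsets with weights $w_a>0$. Interactions of weight zero are always deleted. We write $|F|$ for the number of interactions and $v(F)$ for the number of vertices they cover, and we set
\be
\lambda(F,w)=\max_{|y|^2=p}\ \sum_{a\in F}w_ay_a .
\ee
Clusters of bounded size determine the ground state, as we prove in Appendix~\ref{app:reduction}.

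\begin{proposition}
\label{pr:local}
Let $\omega_a\ge0$ be any random weights on $G$ that are w.h.p.\ bounded by a constant. Let the $\xi_a$ be independent uniform signs, independent of $(G,\omega)$. For every $\epsilon>0$ there is $C$ such that w.h.p.
\be
\max_{|y|^2=p}\Big|\sum_{a\in G}\xi_a\omega_ay_a\Big|\le\epsilon+\max_{F\subseteq G,\ v(F)\le C}\lambda(F,\omega).
\ee
\end{proposition}

To see which clusters occur, note that each vertex can be placed in about $N$ ways, while an interaction of weight at least $w$ has probability $N^{-\alpha-w^2+o(1)}$. We therefore call $(F,w)$ \emph{admissible} if
\be
\sum_{a\in F'}(\alpha+w_a^2)\le v(F')\qquad\text{for all }F'\subseteq F.
\label{eq:adm}
\ee
In particular $w_a^2\le\delta$ for every interaction of an admissible cluster.

Let $\epsilon_N=(\log N)^{-1/2}$. For $t\ge0$, a sum of $k$ squared standard Gaussians exceeds $2t$ with probability at most $C_k(1+t)^ke^{-t}$. For a fixed hypergraph $F$, the expected number of copies in $G$ with $\sum_a(\alpha+\omega_a^2)>v(F)+\epsilon_N$ is therefore at most $C(\log N)^CN^{-\epsilon_N}$, which tends to zero. Define
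\be
\hat\omega_a=\sqrt{\max\{\omega_a^2-\epsilon_N,0\}},\qquad\text{so that}\qquad|\hat\omega_a-\omega_a|\le\sqrt{\epsilon_N}.
\ee
We have shown that, for every fixed $C$,
\be
\text{w.h.p.\ }(F,\hat\omega)\text{ is admissible for all }F\subseteq G\text{ with }v(F)\le C.
\label{eq:first}
\ee

\section{Solution of the cluster problem}
\label{sec:cluster}

Let $\bar w_1^2=\delta$, and let $\bar w_r^2=(p+1)/r-\alpha$ when $r\ge3$ and $\Gamma_r>0$. For a maximizer $y\ge0$ of a cluster, let $\pi_a=w_ay_a/\lambda(F,w)$ be the fraction of the energy carried by $a$.

\begin{proposition}
\label{pr:extremal}
(a) Every admissible cluster satisfies $\lambda(F,w)^2\le\Gamma$.

(b) Suppose that a single index $r$ attains the maximum in Eq.~\eqref{eq:Gamma}. For every $\epsilon>0$ there is $\eta>0$ with the following property. If $(F,w)$ is admissible, $\lambda(F,w)\ge(1-\eta)\sqrt\Gamma$ and $y\ge0$ is a maximizer, then $F$ contains a simplex $S$ of order $r$ with $\sum_{a\in S}\pi_a\ge1-\epsilon$ and $|w_a-\bar w_r|\le\epsilon$ for all $a\in S$.
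\end{proposition}

\subsection{Stationarity equations}
\label{sec:stat}

Take a maximizer $y\ge0$ of a nonempty cluster. Discard the vertices where $y$ vanishes, together with their interactions. This preserves $\lambda=\lambda(F,w)$ and admissibility, and we call the result the \emph{support} of $y$. Put $q_i=y_i^2$, the \emph{mass} of $i$. The Lagrange conditions read $\sum_{a\ni i}w_ay_a=\lambda q_i$, that is,
\be
q_i=\sum_{a\ni i}\pi_a\le1,\qquad \sum_a\pi_a=1,\qquad\sum_iq_i=p.
\ee
As in the labelling method of Lu and Man~\cite{LM}, we let each vertex share one unit among its interactions. Define
\be
b_{ia}=\frac{\pi_a}{q_i}\in(0,1],\qquad \sum_{a\ni i}b_{ia}=1,\qquad u_a=\frac{w_a^2}{\lambda^2}=\frac{\pi_a^2}{q_a}.
\ee
For any two distinct vertices $i,j$ of $a$,
\be
u_a=\frac{b_{ia}b_{ja}}{\prod_{k\in a\setminus\{i,j\}}q_k}\ \ge\ b_{ia}b_{ja}.
\label{eq:two}
\ee
If $a$ has two vertices that lie in no other interaction of the support, Eq.~\eqref{eq:two} gives $\lambda\le w_a$. A loop-free factor graph always has such an interaction. Hence $\lambda=\max_aw_a$ for every loop-free cluster, whatever its size.

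\subsection{The energy of a simplex}

The next lemma is an elementary case of the problem of Frankl and F\"uredi~\cite{FF} on hypergraph Lagrangians. It is proved in Appendix~\ref{app:ineq}.

\begin{lemma}
\label{le:lagr}
(a) If $F$ has at most $r$ interactions, $q\ge0$ and $\sum_iq_i\le p$, then $\sum_{a\in F}q_a\le f(r)$.

(b) For a simplex of order $r\ne2$ equality holds at exactly one $q$, a rearrangement of $q^{(r)}$, and there all the $q_a$ are equal.

(c) $f(r+1)-f(r)\ge1/3$ for $r\ge2$.
\end{lemma}

For an admissible simplex $S$ of order $r\neq2$, the Cauchy--Schwarz inequality gives
\be
\Big(\sum_{a\in S}w_ay_a\Big)^2\le\sum_{a\in S}w_a^2\ \sum_{a\in S}q_a\le\Gamma_r .
\label{eq:simplex}
\ee
For $y\ge0$, equality holds exactly when $q$ is as in (b) and all weights equal $\bar w_r$. These weights are admissible. It remains to show that no other cluster does better.

\subsection{The case $p=3$}

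Here $\Gamma=\delta$, the optimal index is $r=1$, and $\delta+\gamma=2$. Take an interaction $a=\{1,2,3\}$ of the support, and put $\pi=\pi_a$ and $x_i=q_i-\pi\ge0$. Every other interaction meets $a$ in at most two vertices, so $x_1+x_2+x_3\le2(1-\pi)$. Hence
\be
q_1q_2q_3+2\pi^2-\pi(q_1q_2+q_1q_3+q_2q_3)=x_1x_2x_3+\pi^2(2-2\pi-x_1-x_2-x_3)\ge0,
\ee
which says that $\sum_{i\in a}b_{ia}\le1+2u_a$. The sum of all the $b_{ia}$ is $v(F)$. By Eq.~\eqref{eq:adm}, some interaction therefore satisfies
\be
\alpha+w_a^2\le\sum_{i\in a}b_{ia}\le1+\frac{2w_a^2}{\lambda^2},\qquad\text{so that}\qquad\lambda^2\le\frac{2w_a^2}{w_a^2+\gamma}\le\delta .
\ee
This proves Proposition~\ref{pr:extremal}(a). If $\lambda^2\to\delta$ along a sequence of clusters, the same inequalities force $w_a^2\to\delta$ and $b_{ia}\to1$ for all $i\in a$. Then $\pi_a=\prod_{i\in a}b_{ia}/u_a\to1$, which proves (b).

\subsection{The case $p\ge4$}

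Number the vertices of the support so that $q_1\ge q_2\ge\dots$. Let $K=\{1,\dots,p-1\}$ and call the other vertices \emph{light}. If every light vertex could be charged to its own interaction, additional vertices would bring no gain in Eq.~\eqref{eq:adm}. We isolate the part of the cluster where this charging fails, and control it with the following lemma, proved in Appendix~\ref{app:ineq}.

\begin{lemma}
\label{le:light}
Let $p\ge4$. If $I$ is a set of at least two light vertices of an interaction $a$, then
\be
\sum_{i\in I}b_{ia}-1\le\frac{p-1}{2}\,u_a .
\ee
\end{lemma}

\paragraph*{Step 1: splitting the cluster.}
We use a form of the Dulmage--Mendelsohn decomposition~\cite{DM}. For a set $V$ of light vertices let $E(V)$ be the set of interactions that meet $V$. Let $V_2$, possibly empty, be an inclusion-minimal maximizer of $|V|-|E(V)|$. Put $E_2=E(V_2)$, and let $V_1$ and $E_1$ consist of the remaining light vertices and interactions.

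Every $A\subseteq V_1$ meets at least $|A|$ interactions of $E_1$, since otherwise $V_2\cup A$ would be better than $V_2$. By Hall's theorem, the vertices of $V_1$ can be matched to distinct interactions of $E_1$ containing them. Write
\be
k=|V_1|,\qquad n=|E_1|-k\ge0 .
\ee

Every nonempty $B\subseteq E_2$ covers at least $|B|+1$ vertices of $V_2$, since otherwise removing those vertices would give a smaller maximizer. In particular each $a\in E_2$ has at least two vertices in $V_2$. Let $m$ be the total mass of $V_2$ and $q_*$ the mass of a heaviest vertex of $V_2$, both zero if $V_2$ is empty. By Hall's theorem again, the interactions of $E_2$ can be matched to distinct vertices of $V_2$ other than that heaviest one. Each $a\in E_2$ contains its matched vertex, a second vertex of $V_2$ and $p-2$ further vertices. Therefore
\be
\sum_{a\in E_2}q_a\le q_1\cdots q_{p-2}\;q_*(m-q_*).
\label{eq:M2}
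\ee

\paragraph*{Step 2: comparison with a simplex.}
We claim that
\be
\sum_{a\in E_1}q_a+2\sum_{a\in E_2}q_a\le f(n+2).
\label{eq:claim}
\ee
For $i\in V_1$ let $P_i=K\cup\{i\}$. Whenever $P_i\notin E_1$, replace the interaction matched to $i$ by $P_i$. This cannot decrease the left side, and it never removes another $P_j$. For the proof of Eq.~\eqref{eq:claim} we may thus assume that $E_1$ consists of the $k$ sets $P_i$ and $n$ other interactions.

Let $s,t$ be the two heaviest vertices of $V_1$. If $k<2$, then $n=0$ and we use dummy vertices of mass zero. Suppose that $n_0$ of the $n$ other interactions lie inside $K\cup\{s,t\}$. Each remaining one, $a$, contains some $i\in V_1\setminus\{s,t\}$. It omits at least two vertices of $K\cup\{s,t\}$, each of mass at least $q_i$. Hence $3q_i+\sum_{j\in a\setminus i}q_j\le p$, and the inequality of arithmetic and geometric means gives $q_a\le1/3$.

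We now move all the mass to $K\cup\{s,t\}$. The mass of $V_1\setminus\{s,t\}$ goes to $s$. Of the mass of $V_2$, an amount $(m+q_*)/2$ goes to $s$ and $(m-q_*)/2$ goes to the vertex $p-1$. Call the new masses $q'$. Since $q_{p-1}\ge q_*$,
\be
q'_{P_s}\ge\sum_{i\in V_1\setminus t}q_{P_i}+q_1\cdots q_{p-2}\Big(\frac{m+q_*}{2}\Big)^2\ge\sum_{i\in V_1\setminus t}q_{P_i}+2\sum_{a\in E_2}q_a ,
\ee
where we used $(m+q_*)^2\ge8q_*(m-q_*)$ and Eq.~\eqref{eq:M2}. The products over $P_t$ and over the $n_0$ inner interactions do not decrease. Apply Lemma~\ref{le:lagr}(a) to these $n_0+2$ interactions with the masses $q'$. The left side of Eq.~\eqref{eq:claim} is then at most $f(n_0+2)+(n-n_0)/3$, and Lemma~\ref{le:lagr}(c) proves the claim.

\paragraph*{Step 3: the total weight.}
Let $W_j=\sum_{a\in E_j}w_a^2$. The Cauchy--Schwarz inequality and Eq.~\eqref{eq:claim} give
\be
\lambda^2\le f(n+2)\,\big(W_1+W_2/2\big).
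\ee
Admissibility of the whole support and Lemma~\ref{le:light} give, respectively,
\begin{align}
W_1+W_2&\le p-1-\alpha n-\gamma k-\gamma|E_2|+\big(|V_2|-|E_2|\big),\\
|V_2|-|E_2|&=\sum_{a\in E_2}\Big(\sum_{i\in a\cap V_2}b_{ia}-1\Big)\le\frac{p-1}{2\lambda^2}\,W_2 .
\end{align}
Combining the three,
\be
\lambda^2\le f(n+2)\left[p-1-\alpha n-\gamma k-\gamma|E_2|+\frac{W_2}{2}\Big(\frac{p-1}{\lambda^2}-1\Big)\right].
\label{eq:master}
\ee

\paragraph*{Step 4: the bound and its equality cases.}
Since $\Gamma\ge\delta$, we may assume $\lambda^2\ge\delta$. Then $(p-1)/\lambda^2-1\le\gamma/\delta$. As $W_2\le\delta|E_2|$, we get
\be
\lambda^2\le f(n+2)\big[p-1-\alpha n-\gamma\,(k+|E_2|/2)\big].
\label{eq:master2}
\ee

If $n\ge1$ then $k\ge2$, because $K\cup V_1$ contains more than $k$ interactions. The bracket is at most $p+1-\alpha(n+2)$. It is also positive, so $n+2\le p$ and $\lambda^2\le\Gamma_{n+2}$. Equality requires $k=2$ and $E_2=\emptyset$, and then the support is a simplex of order $n+2$.

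If $n=0$ then $k\ge1$ or $|E_2|\ge2$. Otherwise the support would be a single interaction lying in $E_2$, although it has only one light vertex. Thus $\lambda^2\le p-1-\gamma=\delta$. Equality leaves two possibilities. In the first, $k=1$ and $E_2=\emptyset$, so the support is a single interaction. In the second, the support consists of two interactions with $w_a^2=\delta=\lambda^2$. These must be disjoint by Eq.~\eqref{eq:adm}, so $u_a=\pi_a^{2-p}>1$, which contradicts $u_a=w_a^2/\lambda^2=1$.

This proves Proposition~\ref{pr:extremal}(a). It also shows that $\lambda^2=\Gamma$ forces the support to be a simplex of optimal order $r$. Its weights equal $\bar w_r$ by Eq.~\eqref{eq:simplex}.

\paragraph*{Step 5: stability.}
Suppose that (b) fails for some $\epsilon$ along a sequence of clusters with $\lambda^2\to\Gamma\ge\delta$. The last term in the bracket of Eq.~\eqref{eq:master} is eventually at most $3\gamma|E_2|/4$. The bracket is positive, so $n$, $k$ and $|E_2|$ stay bounded. Along a subsequence the supports are therefore isomorphic, and $w$ and $y$ converge. The limit is an admissible cluster with a maximizer of value $\sqrt\Gamma$. By Step 4 all its energy is carried by a simplex of order $r$ with weights $\bar w_r$. This contradicts the choice of the sequence, and Proposition~\ref{pr:extremal} is proved.

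\subsection{The free energy}
\label{sec:free}

We now prove Theorem~\ref{th:free}. Proposition~\ref{pr:local}, Eq.~\eqref{eq:first} and Proposition~\ref{pr:extremal}(a) give $\max|\mE|\le\sqrt\Gamma+o(1)$ in probability.

For the lower bound we use the usual second moment criterion~\cite{JLR}. If $p$-subsets are present independently with probability $\rho$, the number $X$ of copies of a fixed hypergraph $F$ satisfies
\be
\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le C\sum_{\emptyset\ne F'\subseteq F}N^{-v(F')}\rho^{-|F'|}.
\label{eq:second}
\ee
Take an optimal index $r$ and $0<w<\bar w_r$. The interactions with $g_a\ge w\sqrt{2\log N}$ form such a random hypergraph, with $\rho=N^{-\alpha-w^2+o(1)}$. The simplex of order $r$ with weights $w$ satisfies Eq.~\eqref{eq:adm} strictly for all nonempty $F'$, so w.h.p.\ there is a copy of it. Condition on this hypergraph and select a copy. With conditional probability $1-O(N^{-\alpha})$ there is no negative coupling inside its vertex set. Placing the optimal masses on it gives $\max\mE\ge(w/\bar w_r)\sqrt\Gamma$. Hence $\max\mE\to\sqrt\Gamma$ in probability.

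By polarization, the Lipschitz constant of $\mE$ on the sphere is at most $C_p\max|\mE|$. A cap of fixed radius $\epsilon$ in the variable $y$ has measure at least $e^{-C(\epsilon)N}$. Thus w.h.p.
\be
\beta A_N(\max\mE-C\epsilon)-C(\epsilon)N\le\log Z\le\beta A_N\max\mE .
\ee
Since $A_N/N\to\infty$, Theorem~\ref{th:free} follows. The same estimate shows that, for every $\epsilon>0$, the Gibbs weight of $\{\mE\le\sqrt\Gamma-\epsilon\}$ tends to zero in probability. Theorem~\ref{th:shape} is deduced from this in Appendix~\ref{app:shape}.

\subsection{An alternative for the couplings: the $\pm J$ model}
\label{sec:pm}

Let now the $g_a$ be independent uniform signs. They have the same mean and variance as before, so the cavity equations of Ref.~\cite{GALR} do not distinguish the two models at large degree. Put $A_N'=A_N/\sqrt{2\log N}$ and
\be
\Lambda(\delta)=\sup\big\{\lambda(F,1):\ \alpha|F'|<v(F')\text{ for all nonempty }F'\subseteq F\big\},\qquad \kappa=\frac{p-1}{p-1-\delta}.
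\label{eq:Lambda}
\ee
The function $\Lambda$ is nondecreasing.

\begin{theorem}
\label{th:pm}
Let $p\ge3$ and $\beta>0$. For $\pm J$ couplings and irrational $\delta\in(0,p-1)$, the ratio $\log Z/(\beta A'_N)$ converges in probability to $\Lambda(\delta)<\infty$. Moreover, for all $\delta\in(0,p-1)$,
\be
\Lambda=1\quad\text{if }\kappa\le2,\qquad\qquad\lceil\kappa\rceil-1\le\Lambda^2\le\kappa\quad\text{if }\kappa>(p-1)^2 .
\ee
The function $\Lambda$ jumps at $\delta=(p-1)(1-1/k)$ for $k=2$ and for every integer $k>(p-1)^2$.
\end{theorem}

\begin{proof}
W.h.p.\ no subhypergraph of $G$ of bounded size has $\alpha|F|>v(F)$, and equality is impossible for irrational $\delta$. Convergence then follows from Proposition~\ref{pr:local} and Eq.~\eqref{eq:second} as in Sec.~\ref{sec:free}, given the finiteness of $\Lambda$ shown below.

A \emph{book} with $k$ pages consists of $k$ interactions sharing $p-1$ vertices. By the Cauchy--Schwarz and arithmetic--geometric mean inequalities it has $\lambda^2=k$. It is allowed in Eq.~\eqref{eq:Lambda} exactly when $k<\kappa$. This gives the lower bounds.

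For the upper bounds let $F$ be the support of a maximizer. If $\kappa\le2$, then $\alpha\ge(p+1)/2$. The number of vertices of degree one is at least $2v(F)-p|F|>|F|$. Some interaction has two of them, so $\lambda\le1$ by Eq.~\eqref{eq:two}.

In general, some interaction $a$ has shares $b_1\ge\dots\ge b_p$ whose sum exceeds $\alpha$. Then $b_1\in[\alpha/p,1]$, and by Eq.~\eqref{eq:two} and concavity,
\be
\frac1{\lambda^2}\ge b_1b_2\ge\frac{b_1(\alpha-b_1)}{p-1}\ge\min\Big\{\frac1\kappa,\frac{\alpha^2}{p^2}\Big\}.
\label{eq:pm}
\ee
Thus $\Lambda$ is finite. If $\kappa>(p-1)^2$ then $1/\kappa<\alpha^2/p^2$, and so $\Lambda^2\le\kappa$.

Finally let $\kappa=k>(p-1)^2$ be an integer, and suppose that $\lambda^2\to k$ along allowed clusters. Equation~\eqref{eq:pm} forces $b_1\to1$ and $b_2\to1/k$. Since $\sum_jb_j>\alpha$, also $b_j\to1/k$ for all $j\ge2$. By Eq.~\eqref{eq:two} the masses of the vertices $3,\dots,p$ of $a$ tend to one. Hence $\pi_a\to1/k$, and the mass of vertex $2$ tends to one as well. The interactions containing these $p-1$ vertices then carry a fraction $1-o(1)$ of the energy. They form a book with at most $k-1$ pages, so $\lambda^2\le k-1+o(1)$, a contradiction. Therefore $\Lambda^2<k$ at $\kappa=k$, whereas $\Lambda^2\ge k$ for $\kappa>k$.
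\end{proof}

\section{Conclusions}

We have obtained the leading order of the free energy of the diluted spherical $p$-spin model with Gaussian couplings, for all $p\ge3$ and $0<\delta<p-1$. In this range the solution differs from the cavity solution in several ways:
\begin{itemize}
\item the free energy is superextensive and the spins condense at every fixed temperature;
\item the law of the couplings matters beyond its variance;
\item for $p\ge6$ there are discontinuous transitions in $\delta$ between condensates of different shapes;
\item past the first of these transitions, no loop-free part of the graph attains the ground state energy.
\end{itemize}
For $p=4$, the order relevant to lasers, our result justifies the picture of a condensate on one interaction in the randomly diluted model with real spins and Gaussian couplings.

We have not treated $\delta\ge p-1$, subleading corrections, or hypergraphs defined by frequency matching. For $\pm J$ couplings we have no closed formula for $\Lambda$ when $\delta>(p-1)/2$.

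\appendix

\section{Reduction to finite clusters}
\label{app:reduction}

We prove Proposition~\ref{pr:local}. By homogeneity we may work with unit vectors. Let
\be
T(x^1,\dots,x^p)=\sum_{a\in G}\xi_a\omega_a\sum_{(i_1,\dots,i_p)}x^1_{i_1}\cdots x^p_{i_p},
\ee
where the inner sum runs over the orderings of $a$. The energy of $x$ is $T(x,\dots,x)/p!$. The decomposition by scales used below goes back to Kahn and Szemer\'edi~\cite{FKS}; see Refs.~\cite{SS,ZZ} for tensors.

\subsection{An estimate at fixed scales}

Consider vertex sets $A_1,\dots,A_p$ of sizes $1\le k_1\le\dots\le k_p$, and put $\Pi=k_1\cdots k_{p-1}$. Let $X$ count the interactions having an ordering whose first $p-1$ entries lie in $A_1\times\dots\times A_{p-1}$. It is binomial with mean at most $C\,\Pi N^{-\gamma}$, and $\mathbb P(X\ge t)\le(e\,\mathbb EX/t)^t$. For
\be
t=C_1\big(k_{p-1}+\Pi N^{-\gamma/2}\big)
\ee
with $C_1$ large, this probability is at most $N^{-\gamma C_1k_{p-1}/2}$. There are at most $N^{2pk_{p-1}}$ choices of $A_1,\dots,A_{p-1}$ for a given $k_{p-1}$. So w.h.p.\ $X\le t$ for all choices at once.

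Condition on $(G,\omega)$. For sign vectors $z^l$ supported on $A_l$, the quantity $T(z^1,\dots,z^p)$ is a sum of at most $X$ independent, bounded, symmetric terms. Its modulus is at most $CX$. By Hoeffding's inequality and a union bound over $N^{Ck_p}$ choices, w.h.p.\ it is also at most $C\sqrt{Xk_p\log N}$ for all choices. We use the first bound when $k_{p-1}\ge\Pi N^{-\gamma/2}$ and the second otherwise. This gives, w.h.p.,
\be
|T(z^1,\dots,z^p)|\le Ck_{p-1}+N^{-\gamma/5}\sqrt{k_1\cdots k_p}.
\label{eq:scales}
\ee
By multilinearity, Eq.~\eqref{eq:scales} holds for all $z^l$ with at most $k_l$ nonzero entries and $\|z^l\|_\infty\le1$.

\subsection{Interactions with three small spins}

Rank the coordinates of a unit vector $x$ by decreasing modulus. For $j\ge0$ let $x^{(j)}$ be the part of $x$ with ranks in $[2^j,2^{j+1})$, and put $c_j=2^{j/2}\|x^{(j)}\|_\infty$. For $j\ge1$ we have $c_j^2\le2|x^{(j-1)}|^2$, so $\sum_jc_j^2\le3$.

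Fix an integer $j_0$, and let $S$ be the set of the $2^{j_0}-1$ largest coordinates. The interactions with at least three vertices outside $S$ correspond to the scales $j_1\le\dots\le j_p$ with $j_{p-2}\ge j_0$. By Eq.~\eqref{eq:scales}, the modulus of their total energy is at most
\be
C\sum_{\substack{j_1\le\dots\le j_p\\ j_{p-2}\ge j_0}}c_{j_1}\cdots c_{j_p}\Big[2^{-(j_1+\dots+j_{p-2})/2}\,2^{-(j_p-j_{p-1})/2}+N^{-\gamma/5}\Big]\le C\,2^{-j_0/2}+o(1).
\label{eq:tail}
\ee
Here we used $\sum_{j\le j'}c_jc_{j'}2^{-(j'-j)/2}\le C\sum_jc_j^2$ and the fact that there are $O(\log N)$ scales. The constant does not depend on $j_0$ or on $x$.

\subsection{The remaining interactions}

In the remaining terms replace $\xi_a$ by $1$ and $x_i$ by $|x_i|$. This bounds the modulus of their sum from above. Form a graph on the vertices outside $S$ and one extra vertex $*$. An interaction with two vertices outside $S$ joins these two, and an interaction with one vertex outside $S$ joins it to $*$.

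A connected subgraph with $l$ vertices other than $*$ yields at least $l-1$ interactions on at most $|S|+l$ vertices. By a first moment bound, w.h.p.\ every $F\subseteq G$ of bounded size has $\alpha|F|\le v(F)$. Apply this with the smallest integer $l$ exceeding $l_0=(|S|+\alpha)/\gamma$. It follows that, for every $S$, each component has at most $l_0$ vertices other than $*$.

Now freeze the coordinates on $S$ and on the component of $*$. As a function of the other coordinates, the energy is a constant plus a quadratic form that is block diagonal over the components. At fixed norm it is maximized by a nonnegative vector on a single component. It is therefore at most the maximal energy of a cluster in $G$ with at most $|S|+2l_0$ vertices. Choosing $j_0$ large in Eq.~\eqref{eq:tail} proves Proposition~\ref{pr:local}.

\section{Two inequalities}
\label{app:ineq}

\subsection{Proof of Lemma~\ref{le:lagr}}

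We begin with (c). For real $r\ge2$ and $t=1/r$,
\be
(\log f)'=2t+\log(1-t)\ge t\Big(1-\frac{t}{2(1-t)}\Big)>0,\qquad(\log f)''=-t^2\Big(1-\frac t{1-t}\Big).
\ee
Hence $f''/f=((\log f)')^2+(\log f)''\ge0$. So $f$ is convex, and its increments are at least $f(3)-f(2)=1/3$.

For (a), take a maximizer $q$ with value $L>0$. Suppose that $r'\le r$ interactions have $q_a>0$, and discard the others. Put $\nu_a=q_a/L$. The Lagrange conditions give $q_i=\sum_{a\ni i}\nu_a$. If $r'=1$ then $L=1$. Otherwise we use
\be
q_i=1-\sum_{c\not\ni i}\nu_c\le\prod_{c\not\ni i}(1-\nu_c).
\ee
Let $a$ have the largest value $\nu_a=t\ge1/r'$. Every other interaction misses a vertex of $a$, so
\be
L=\frac{q_a}{t}\le\frac1t\prod_{c\ne a}(1-\nu_c)\le\frac1t\Big(1-\frac{1-t}{r'-1}\Big)^{r'-1}.
\ee
The right side is nonincreasing in $t\in(0,1]$, strictly so if $r'\ge3$, and it equals $f(r')$ at $t=1/r'$. This proves (a).

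For $r\ge3$, equality requires $r'=r$ and $\nu_a=1/r$ for all $a$. On a simplex the Lagrange conditions then give the masses $q^{(r)}$, which do attain $f(r)$. The case $r=1$ is the inequality of arithmetic and geometric means. This proves (b).

\subsection{Proof of Lemma~\ref{le:light}}

Let $x_1\le\dots\le x_k$ be the masses of the vertices of $I$, where $2\le k\le p$. Put $b_j=\pi_a/x_j$ and
\be
\Sigma=(k-1)x_k+\sum_jx_j,\qquad Q=\Big(\sum_jb_j-1\Big)\frac{x_1\cdots x_k}{\pi_a^2}.
\ee
The interaction $a$ omits at least $k-1$ vertices of $K$, each of mass at least $x_k$. The $p-k$ vertices of $a\setminus I$ thus have total mass at most $p-\Sigma$. Since $q_i\le\min\{1,e^{q_i-1}\}$, the product $R$ of their masses satisfies
\be
R\le\min\{1,e^{k-\Sigma}\}\le(k/\Sigma)^{k-2}.
\ee
We have $\sum_jb_j-1=QR\,u_a$. It therefore suffices to show that $Q\,(k/\Sigma)^{k-2}\le(p-1)/2$.

\emph{The cases $k=2$ and $k\ge5$.} On $[0,1]^k$ we have $\sum_jb_j-1\le\sum_{i<j}b_ib_j$, because both sides are affine in each variable and the inequality holds at the corners. The mean of the $x_j$ is at most $\Sigma/(2k-1)$. Maclaurin's inequality then gives
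\be
Q\,(k/\Sigma)^{k-2}\le\binom k2\Big(\frac k{2k-1}\Big)^{k-2}.
\ee
The right side is $1$ for $k=2$. For $k\ge5$ it is at most $(k-1)/2$, because $k(5/9)^{k-2}\le1$.

\emph{The cases $k=3,4$.} Put $B=b_2+\dots+b_k$. Since $b_2\le b_1\le1$,
\be
\sum_jb_j-1=b_1B+(1-b_1)(B-1)\le b_1B+\tfrac14(b_3+\dots+b_k)^2 .
\ee
Indeed, $(1-b_1)(B-1)$ is nonpositive if $B\le1$, and otherwise it is at most $(B-b_1)^2/4$. For $k=3$ this gives
\be
Q\le x_2+x_3+\frac{x_1x_2}{4x_3}\le\frac\Sigma2,\qquad\text{so}\qquad Q\cdot\frac3\Sigma\le\frac32 .
\ee
For $k=4$ it gives
\be
Q\le x_2x_3+x_2x_4+x_3x_4+\frac{x_1x_2(x_3+x_4)^2}{4x_3x_4}\le x_4\sum_jx_j\le\frac{\Sigma^2}{12},\qquad\text{so}\qquad Q\Big(\frac4\Sigma\Big)^2\le\frac43 .
\ee
Since $(p-1)/2\ge3/2$, the lemma follows.

\section{The shape of the condensate}
\label{app:shape}

We prove Theorem~\ref{th:shape}. Proposition~\ref{pr:extremal}(b) describes exact maximizers, while a Gibbs sample is only a near-maximizer. To pass from one to the other we slightly weaken the couplings of all nearly optimal simplices.

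Write $\lambda_*=\sqrt\Gamma$ and fix a small $\theta>0$. Call a simplex of order $r$ in $G$ \emph{special} if $|\hat\omega_a-\bar w_r|\le\theta$ for all its interactions. Let $\mE^{\rm s}$ be the part of $\mE$ that comes from the interactions of special simplices.

\subsection{Special simplices are disjoint}

Put $d(F)=v(F)-\sum_{a\in F}(\alpha+\hat\omega_a^2)$. A special simplex has $d=O(\theta)$. For two distinct special simplices with a common vertex,
\be
d(S\cup S')=d(S)+d(S')-\Delta,
\ee
where $\Delta$ is the number of common vertices minus $\sum_{a\in S\cap S'}(\alpha+\hat\omega_a^2)$. If they have no common interaction, then $\Delta\ge1$. Otherwise $r\ge3$, and each common interaction contributes $(p+1)/r+O(\theta)$ to the sum. With one common interaction there are at least $p$ common vertices. With between $2$ and $r-1$ there are $p+1$. In every case $\Delta\ge1-O(\theta)$. For small $\theta$ this makes $d(S\cup S')$ negative. By Eq.~\eqref{eq:first}, w.h.p.\ the special simplices are therefore vertex-disjoint.

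\subsection{Special simplices carry the energy}

Take $0<\epsilon<\theta/2$, and take $\eta$ from Proposition~\ref{pr:extremal}(b), small enough that $\eta\sqrt p\le\epsilon$. Let $\omega'$ be obtained from $\hat\omega$ by multiplying the weights in special simplices by $1-\eta$.

Let $F\subseteq G$ have bounded size, and suppose that $\lambda(F,\omega')\ge(1-\eta)\lambda_*$. W.h.p.\ all such clusters are admissible with either set of weights. A maximizer of $(F,\omega')$ therefore has a fraction at least $1-\epsilon$ of its energy on a simplex of order $r$ with $|\omega'_a-\bar w_r|\le\epsilon$. This simplex is special, because $|\omega'_a-\hat\omega_a|\le\epsilon$. Evaluating the same vector with the weights $\hat\omega$ gives
\be
\lambda_*\ge\lambda(F,\hat\omega)\ge\big(1+\eta(1-\epsilon)\big)\lambda(F,\omega').
\ee
Hence every $F\subseteq G$ of bounded size satisfies $\lambda(F,\omega')\le\lambda_*(1-\eta+2\eta\epsilon)$.

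Being special does not depend on the signs of the couplings. Proposition~\ref{pr:local} thus applies to $\mE-\eta\mE^{\rm s}$, and w.h.p.
\be
\max_y\,(\mE-\eta\mE^{\rm s})\le\lambda_*(1-\eta+3\eta\epsilon).
\ee
By Sec.~\ref{sec:free}, a Gibbs sample has $\mE(y)\ge\lambda_*(1-\eta\epsilon)$ w.h.p. It follows that
\be
\mE^{\rm s}(y)\ge\lambda_*(1-4\epsilon).
\label{eq:special}
\ee

\subsection{One simplex carries the norm}

Let $\tau_S$ be the fraction of $|y|^2$ on the vertices of the special simplex $S$. By disjointness $\sum_S\tau_S\le1$. By Eq.~\eqref{eq:simplex}, the simplex $S$ contributes at most $(\lambda_*+o(1))\tau_S^{p/2}$ to $\mE^{\rm s}$. Since $p\ge3$, Eq.~\eqref{eq:special} forces $\tau_S\ge1-O(\epsilon)$ for one simplex $S$, and this simplex alone contributes at least $\lambda_*-O(\epsilon)$.

The first inequality in Eq.~\eqref{eq:simplex} now gives $\sum_{a\in S}y_a^2\ge f(r)-O(\epsilon)$. By Lemma~\ref{le:lagr}(b) and compactness, the $\ell^1$ distance between the rearranged masses $y_i^2=p\sigma_i^2/N$ and $q^{(r)}$ is bounded by a quantity that vanishes with $\epsilon$. Since $\epsilon$ can be taken arbitrarily small, Theorem~\ref{th:shape} follows.

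\end{document}
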